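# The law of the iterated logarithm for an empirical process at the roots of a growing system of estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider any approximate root of $d$ estimating equations in $d$ unknowns, based on $n$ i.i.d. observations, where $d\le n^\beta$ and $\beta<1$. The equations need not be continuous, monotone or of gradient type. We assume exponential moments, a well conditioned covariance and smooth mean, a weak bracketing condition, and a weighted $L_1$ Hölder condition of order $\alpha\in(0,1]$. Quantile-type jumps give $\alpha=1$. We prove that, up to logarithmic factors, each coordinate of the Bahadur–Kiefer remainder is almost surely at most of order $n^{-1/2}(d/n)^{\alpha/4}+(d/n)^{1/(2-\alpha)}$. Hence linear functionals of the root are asymptotically normal if $\beta<\alpha/2$. For $\alpha=1$ it suffices that $d^2(\log n)^3=o(n)$, whereas uniform bounds need $d^3=o(n)$. If $\beta<\alpha^2/(4-2\alpha+\alpha^2)$, the model changes slowly with $n$ and the local variance is nondegenerate, we obtain the exact compact law of the iterated logarithm for the remainder. This extends Kiefer's law to polynomially growing dimension. Neither bound on $\beta$ can be increased.

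**Keywords:** Empirical process, law of the iterated logarithm, triangular array, Bahadur–Kiefer representation, increasing dimension.

**AMS subject classification:** 60F15, 62F12.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. random variables with values in a measurable space $(S,\mathcal S)$, with law $P$ and empirical measures $P_n$. Let $\Theta\subset\mathbb R^d$ and $g:S\times\Theta\to\mathbb R^d$. Suppose that $\Psi(\theta):=Pg(\cdot,\theta)$ vanishes at $\theta_0$ and has derivative $H$ there. When $\theta$ is an approximate root of $P_ng(\cdot,\theta)=0$, the Bahadur–Kiefer remainder

$$R_n(\theta):=\theta-\theta_0+H^{-1}P_ng(\cdot,\theta_0)\tag{1.1}$$

is essentially $-H^{-1}$ times

$$(P_n-P)\big(g(\cdot,\theta)-g(\cdot,\theta_0)\big).\tag{1.2}$$

On shrinking neighborhoods of $\theta_0$, (1.2) is a triangular array of empirical processes. Under regularity assumptions, Arcones (1997) characterized the compact law of the iterated logarithm (L.I.L.) for such arrays. One of his purposes was to find the exact almost sure size of (1.1). For fixed $d$, see also Bahadur (1966), Kiefer (1967), Arcones (1996) and Arcones and Mason (1997). Our subject is the same question when $d$ grows with $n$.

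In dimension $d$, the supremum of a coordinate of (1.2) is typically $d^{1/2}$ times its standard deviation. The convergence in probability which Arcones showed to be necessary for the compact L.I.L. then fails as soon as $d$ reaches $\log\log n$.

The same factor $d^{1/2}$ limits the theory of estimators with many parameters, started by Huber (1973) and developed by Portnoy (1985). For functions $g$ with jumps, the supremum bounds the remainder by $(d/n)^{3/4}$, up to logarithms. This gives asymptotic normality only for $d^3=o(n)$; see Welsh (1989), He and Shao (2000), Belloni et al. (2019) and Luo and Zhou (2026). Better conditions are known under more structure: smooth equations (He and Shao, 2000; Lin et al., 2024), smoothed quantile regression (He et al., 2023) and locally supported bases (Cattaneo, Feng and Shigida, 2024).

We show that at a root this factor disappears, apart from an additive error whose order we determine up to logarithms. No convexity, uniqueness or stability of the root is used.

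SET-UP. Fix $0<\alpha\le1$, $0<\beta<1$ and $K\ge2$. A *model* consists of a dimension $d$, a closed ball $\Theta\subset\mathbb R^d$ with center $\theta_0$ and radius in $[K^{-1},K]$, and a measurable function $g$. Put $\Sigma:=\operatorname{Cov}g(X,\theta_0)$ and $\Lambda_u(x):=\sup_{\theta\in\Theta}|u'g(x,\theta)|$. We require, for all unit vectors $u,w$, all $s,t\in\Theta$ and all $0<\varepsilon\le1$:

(c.1) $\Psi(\theta_0)=0$, $|\Psi(t)|\ge K^{-1}|t-\theta_0|$, $\|H\|\le K$, $\|H^{-1}\|\le K$ and
$$|\Psi(s)-\Psi(t)-H(s-t)|\le K(|s-\theta_0|+|t-\theta_0|)^\alpha|s-t|.$$

(c.2) $\|\Sigma^{-1}\|\le K$ and $E\exp(\Lambda_u(X)/K)\le K$.

(c.3) $E\big[|u'(g(X,s)-g(X,t))|\exp(\Lambda_w(X)/K)\big]\le K|s-t|^\alpha$.

(c.4) $E\sup_{\theta\in\Theta:|\theta-t|\le\varepsilon}|g(X,\theta)-g(X,t)|\le Kd^K\varepsilon^{1/K}$.

At sample size $n$ we use a model with $d=d_n\le n^\beta$. We write

$$D:=d\log n,\quad \delta:=(D/n)^{1/2},\quad \delta_0:=(d/n)^{1/2},\quad \kappa:=(D/n)^{1/(2-\alpha)},\quad L:=D\delta^\alpha .$$

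For $n$ large,

$$D\kappa^\alpha=n\kappa^2,\qquad D/n\le\delta^{1+\alpha}\le\kappa\le\delta_0.\tag{1.3}$$

The set of approximate roots is
$$\mathcal Z_n:=\{\theta\in\Theta:|P_ng(\cdot,\theta)|\le A\kappa\},$$
where $A$ is a fixed constant, large enough for Lemma 3.1.

In Section 2, we prove the main inequality, which bounds an empirical process at all its approximate fixed points. The proof uses an integral of Kac–Rice type (see Azaïs and Wschebor, 2009), with a Gaussian kernel and no Jacobian. Its expectation is estimated by the saddlepoint method (Daniels, 1954). It is bounded below by Gaussian perturbation and the Jensen inequality, as in PAC-Bayesian arguments (Audibert and Catoni, 2011; for their combination with chaining, Audibert and Bousquet, 2007). The missing Jacobian leaves a divergence term. The main observation is that the same inequality, one scale lower, controls this term.

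In Section 3, we deduce that each coordinate of $R_n$ is almost surely $O\big((\log n)^{1/2}(n^{-1/2}\delta^{\alpha/2}+\kappa)\big)$, uniformly on $\mathcal Z_n$. This gives asymptotic normality for $\beta<\alpha/2$.

In Section 4, we obtain the exact L.I.L. for linear functionals of $R_n$. We assume there that the models change slowly, that the local variance is nondegenerate, and that
$$\beta<\beta_\alpha:=\alpha^2/(4-2\alpha+\alpha^2).$$
For $\alpha=1$, we have $\beta_\alpha=1/3$, and the exact order is $n^{-3/4}(d+\log\log n)^{1/4}(\log\log n)^{1/2}$.

In Section 5, we apply the results to instrumental variable quantile regression. We also show that the exponents $\alpha/2$ and $\beta_\alpha$ are optimal. We do not claim that the logarithmic factors in Sections 2 and 3 are optimal.

We denote the Euclidean norm by $|\cdot|$, the operator norm by $\|\cdot\|$ and transposition by a prime. $G$ is a standard normal vector in $\mathbb R^d$, independent of the data. $E_G$ is integration with respect to $G$ only, and $\varphi_\sigma$ is the density of $\sigma G$. Positive constants $C,c$ may change from line to line. They depend only on $\alpha,\beta,K,A$, and in Section 4 also on the lower limit in hypothesis (iii) of Theorem 4.1. Inequalities are asserted for $n$ large, uniformly over the models. We assume that the suprema which appear are measurable.

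## 2. Some inequalities for an empirical process at its fixed points

In this section, $\xi:S\times\mathbb R^d\to\mathbb R^d$ is measurable, $E\xi(X,t)=0$ for each $t$, and $\operatorname{Cov}\xi(X,0)=I$. We assume that $\xi(x,t)$ depends on $t$ only through its projection onto a ball with center $0$ and radius at most $K$. We also assume (c.2)–(c.4), with $\xi$ and $\mathbb R^d$ in place of $g$ and $\Theta$. Fix a unit vector $a$, and put

$$S_n(t):=\sum_{i=1}^n\xi(X_i,t),\qquad U_n(t):=a'(S_n(t)-S_n(0)),$$
$$\mathcal R_n:=\{t:|t-n^{-1}S_n(t)|\le A\kappa\}.$$

For a real function $f$ on $S$, let
$$[f]:=\sup_{|w|=1}E\Big[|f(X)|\exp\Big(\frac{|f(X)|+\Lambda_w(X)}{3K}\Big)\Big].$$
This functional is convex and vanishes at $0$. Since $e^{(2\Lambda_u+\Lambda_w)/3K}\le e^{\Lambda_u/K}+e^{\Lambda_w/K}$, condition (c.3) gives

$$[u'(\xi(\cdot,s)-\xi(\cdot,t))]\le2K|s-t|^\alpha\quad\text{for }|u|=1.\tag{2.1}$$

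If $Ef(X)=0$, then $Ee^{\lambda f(X)}\le1+C\lambda^2[f]$ for $|\lambda|\le c$. Hence, for $x\ge1$,

$$\Pr\Big\{\Big|\sum_{i=1}^nf(X_i)\Big|>C\big((n[f]x)^{1/2}+x\big)\Big\}\le e^{-x}.\tag{2.2}$$

Applying this on a $1/2$-net of the unit sphere, and using $Ee^{|G|^2/4}=2^{d/2}$, we get

$$\Pr\{|S_n(0)|>C((n(d+x))^{1/2}+d+x)\}\le e^{-x},\qquad \Pr\{|G|^2>2d+4x\}\le e^{-x}.\tag{2.3}$$

First we record the usual uniform bound. It does not use the normalization of the covariance.

**LEMMA 2.1.** *There is an event $\Omega_n$, of probability at least $1-n^{-10}$, on which, for all $s,t$,*
$$|S_n(t)|\le Cn\delta,\qquad |S_n(s)-S_n(t)|\le C\big((nD|s-t|^\alpha)^{1/2}+D\big).$$

PROOF. Projection onto a ball is 1-Lipschitz, so we may take $s,t$ in the ball. Choose $\varepsilon=n^{-C}$ such that $Kd^K\varepsilon^{1/K}\le n^{-2}$ and $n\varepsilon^\alpha\le1$. Take an $\varepsilon$-net of the ball and a $1/2$-net of the unit sphere, each with at most $e^{CD}$ points. By (2.1), and (2.2) with $x$ a large multiple of $D$, the second inequality holds for all pairs in the first net outside an event of probability $n^{-11}$.

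For $t$ and $u$ in the two nets, let $\psi(x):=\sup_{|s-t|\le\varepsilon}|u'(\xi(x,s)-\xi(x,t))|$. Then $\psi\le2\Lambda_u$ and $E\psi\le n^{-2}$. So,
$$Ee^{c\psi}\le1+c(E\psi)^{1/2}(E\psi e^{2c\psi})^{1/2}\le1+C/n.$$
Thus $\sum_{i\le n}\psi(X_i)\le CD$ for all these $t,u$, outside an event of probability $n^{-11}$. This extends the second inequality to all $s,t$. The first inequality follows from the second and (2.3). $\square$

Next we need a local limit estimate. It assumes no density for $\xi$.

**LEMMA 2.2.** *Suppose that:*

*(i) $|s|,|t|\le A\delta$ and $D\log n\le\sigma^2\le n$.*

*(ii) $f_1,\dots,f_n$ are centered functions with $[f_i]\le1$ and $\sum_i[f_i]\le w\le An\delta^\alpha$.*

*Let $N:=n+\sigma^2$, $B:=\sum_iEf_i^2(X)$ and*
$$J(\lambda):=E\Big[\varphi_\sigma(nt-S_n(s))\exp\Big(\lambda\sum_{i=1}^nf_i(X_i)\Big)\Big].$$
*Then, for $|\lambda|\le c$,*

$$\Big|\frac{J(\lambda)}{\varphi_{\sqrt N}(nt)\,e^{\lambda^2B/2}}-1\Big|\le C(\mathcal E+n^{-1/10})e^{C\mathcal E},\tag{2.4}$$

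*where $\mathcal E:=L+w|\lambda|(\delta+|\lambda|\delta^\alpha+\lambda^2)$. In particular,*

$$J(\lambda)\le\varphi_{\sqrt N}(nt)\exp\big(C(1+L+\lambda^2w)\big).\tag{2.5}$$

PROOF. Let $u:=nt/N$ and $z:=u+\mathrm i\zeta$, for $\zeta\in\mathbb R^d$. Products such as $z'z$ are bilinear. We have
$$\varphi_\sigma(y)=(2\pi)^{-d}\int\exp(\sigma^2z'z/2-z'y)\,d\zeta$$
and $Nz'z/2-nz't=-N(|u|^2+|\zeta|^2)/2$. By the Fubini theorem, the ratio in (2.4) is therefore $E\,\Xi(N^{-1/2}G)$, where
$$\Xi(\zeta):=e^{-nz'z/2-\lambda^2B/2}\prod_{i=1}^nm_i(z),\qquad m_i(z):=Ee^{z'\xi(X,s)+\lambda f_i(X)}.$$

By (c.3), $\|\operatorname{Cov}\xi(X,s)-I\|\le C\delta^\alpha$. Write
$$m_i(z)=Ee^{z'\xi}+E(e^{\lambda f_i}-1)+E(e^{z'\xi}-1)(e^{\lambda f_i}-1).$$
For $|z|,|\lambda|\le c$, these three terms are, respectively,
$$1+\tfrac12z'z+O(|z|^2\delta^\alpha+|z|^3),\qquad \tfrac12\lambda^2Ef_i^2+O(|\lambda|^3[f_i]),\qquad O(|z||\lambda|[f_i]).$$
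Taking logarithms, $\Xi(\zeta)=e^{r(\zeta)}$ with
$$|r(\zeta)|\le Cn|z|^2(\delta^\alpha+|z|)+Cw|\lambda|(|z|+\lambda^2).$$

We consider three ranges. If $|\zeta|\le\delta$, then $|r(\zeta)|\le C\mathcal E$.

If $\delta<|\zeta|\le c_1$, with $c_1$ small, then $|r(\zeta)|\le C\mathcal E+N|\zeta|^2/8$. Here we used
$$Cw|\lambda||\zeta|\le n|\zeta|^2/16+Cw\lambda^2\delta^\alpha.$$
So, this range contributes to $E|\Xi|$ at most
$$e^{C\mathcal E}E[e^{|G|^2/8};|G|^2>D]\le e^{C\mathcal E}2^{d/2}e^{-D/8}\le e^{C\mathcal E}n^{-1/10}.$$

If $|\zeta|>c_1$, we use $|m_i(z)|\le m_i(u)$, which gives $|\Xi(\zeta)|\le e^{C\mathcal E+n|\zeta|^2/2}$. Since $\sigma^2\ge D\log n$, this range contributes at most
$$e^{C\mathcal E}(N/\sigma^2)^{d/2}\Pr\{|G|>c_1\sigma\}\le e^{C\mathcal E}(4n)^{d/2}e^{-c_1^2\sigma^2/4}\le e^{C\mathcal E}n^{-1}.$$

The last two ranges have total probability at most $n^{-1/10}$, so (2.4) follows. Finally, $B\le Cw$ and $w|\lambda|\delta\le w\lambda^2+AL$ give (2.5). $\square$

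Define $Q_\eta F(t):=E_GF(t+\eta d^{-1/2}G)$. The next theorem is the main result of this section.

**THEOREM 2.3.** *Let $1\le x\le10\log n$ and $\kappa\le\eta\le\delta_0$. Then, with probability at least $1-Ce^{-x}$,*

$$\sup_{t\in\mathcal R_n}|U_n(t)-Q_\eta U_n(t)|\le C\big((n\eta^\alpha x)^{1/2}+n\kappa(\log n)^{1/2}\big)\tag{2.6}$$

*and*

$$\sup_{t\in\mathcal R_n}|U_n(t)|\le C\big((n\delta^\alpha x)^{1/2}+n\kappa(\log n)^{1/2}\big).\tag{2.7}$$

PROOF. Let $\eta_j:=2^{-j/2}\eta$ for $0\le j\le j_0$, where $\kappa\le\eta_{j_0}<2^{1/2}\kappa$. Then $j_0\le C\log n$. Put $Q_j:=Q_{\eta_j}$ and
$$\Delta_j(t):=d^{-1/2}E_G[G'S_n(t+\eta_jd^{-1/2}G)].$$
This is a multiple of the divergence of $Q_jS_n$. Writing $G=2^{-1/2}(G_1+G_2)$, with $G_1,G_2$ independent standard normal vectors, we see that

$$Q_{j-1}=Q_jQ_j,\qquad \Delta_{j-1}=2^{1/2}Q_j\Delta_j.\tag{2.8}$$

Define
$$L_j:=d(\kappa/\eta_j)^{2-\alpha}=n^{-1}dD\eta_j^{\alpha-2},\qquad M_j:=x+j+L+L_j,\qquad z_j(t):=\frac{d\,|\Delta_j(t)|}{n\eta_jM_j}.$$
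Observe that $M_j\le CD$ and $M_j\le2M_{j-1}$. By Lemma 2.1, there is a constant $C_1\ge1$ such that, on $\Omega_n$, the ball $\mathcal B:=\{|t|\le C_1\delta\}$ contains the $7\delta$-neighborhood of $\mathcal R_n$.

*Step 1. An inequality at one scale.* Let $F$ be one of the processes $\Delta_j$, $U_n-Q_jU_n$ and $U_n$. Then $F(t)=\sum_if(X_i,t)$, where $f(\cdot,t)$ is centered and $[f(\cdot,t)]\le v$ on $\mathcal B$. By (2.1) and convexity, we may take $v=2K\eta_j^\alpha$ in the first two cases and $v=2K(C_1\delta)^\alpha$ in the third. For $\Delta_j$, first subtract $d^{-1/2}E_G[G'S_n(t)]=0$, and then use $E|G|\le d^{1/2}$ and $E|G|^{1+\alpha}\le d^{(1+\alpha)/2}$.

We claim that on $\Omega_n$, outside an event of probability $2e^{-x-j}$,

$$|Q_jF(t)|\le C(nvM_j)^{1/2}(1+z_j(t))\quad\text{for all }t\in\mathcal R_n.\tag{2.9}$$

Let $\sigma:=n\eta_jd^{-1/2}$. By (1.3), $D\log n\le\sigma^2\le n$. Let $\lambda:=\pm c_2(M_j/nv)^{1/2}$. Since $nv\ge n\kappa\ge D$, this value is allowed in Lemma 2.2 if $c_2$ is small. Consider
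$$I:=n^d\int_{\mathcal B}\varphi_\sigma(ns-S_n(s))\,e^{\lambda F(s)}\,ds.$$
The function $n^d\varphi_{\sqrt N}(ns)$ is a probability density. So, (2.5) gives $EI\le e^{CM_j}$. By the Markov inequality, for both signs of $\lambda$,

$$\log I\le CM_j\tag{2.10}$$

outside an event of probability $2e^{-x-j}$.

Now we bound $I$ from below on $\Omega_n$. Take any $t\in\mathcal R_n$. Put $s:=t+\sigma G/n$ and $\rho:=nt-S_n(s)$, so that $ns-S_n(s)=\sigma G+\rho$. If $|G|^2\le42D$, then $s\in\mathcal B$. Changing variables,
$$I\ge E_G[e^\Phi;|G|^2\le42D],\qquad \Phi:=\lambda F(s)-\frac{G'\rho}{\sigma}-\frac{|\rho|^2}{2\sigma^2}.$$
By Lemma 2.1, $|\Phi|\le Cn^2(1+|G|)$. By (2.3), $\Pr\{|G|^2>42D\}\le n^{-10}$. So, the Jensen inequality for the conditioned law of $G$ gives
$$\log I\ge E_G\Phi-1.$$

We estimate the three terms of $E_G\Phi$. The first one is $\lambda Q_jF(t)$. Since $EG=0$, the second one has absolute value
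$$\sigma^{-1}d^{1/2}|\Delta_j(t)|=M_jz_j(t).$$
For the third one, write $\rho=(nt-S_n(t))+(S_n(t)-S_n(s))$. By the definition of $\mathcal R_n$, Lemma 2.1 and (1.3),
$$E_G|\rho|^2\le C(n^2\kappa^2+nD\eta_j^\alpha+D^2)\le CnD\eta_j^\alpha=C\sigma^2L_j.$$
Comparing with (2.10), we get $|\lambda|\,|Q_jF(t)|\le M_j(C+z_j(t))$. This is (2.9).

From now on, we work on the event where Lemma 2.1 and all the inequalities (2.9) hold. Its probability is at least $1-Ce^{-x}$.

*Step 2. The divergence term.* Let $t\in\mathcal R_n$. By Lemma 2.1, $|\Delta_{j_0}(t)|\le Cn\kappa$. Also $M_{j_0}\ge d/2$. Hence $z_{j_0}(t)\le C$. By (2.8), and (2.9) with $F=\Delta_j$,
$$z_{j-1}(t)\le\frac{Cd\,\eta_j^{\alpha/2-1}}{(nM_j)^{1/2}}(1+z_j(t))\le C(d/D)^{1/2}(1+z_j(t))\le\tfrac12(1+z_j(t)).$$
The second inequality uses $M_j\ge L_j$. By downward induction, $z_j(t)\le C$ for every $j$.

*Step 3. Summation over the scales.* By (2.8),
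$$U_n-Q_0U_n=(U_n-Q_{j_0}U_n)+\sum_{j=1}^{j_0}Q_j(U_n-Q_jU_n).$$
The first term is bounded by $Cn\kappa$, by Lemma 2.1. On $\mathcal R_n$, the $j$-th summand is bounded by $C(n\eta_j^\alpha M_j)^{1/2}$. We have
$$\sum_j(n\eta_j^\alpha(x+j))^{1/2}\le C(n\eta^\alpha x)^{1/2},\qquad \sum_j(n\eta_j^\alpha L)^{1/2}\le Cn\delta^{1+\alpha}\le Cn\kappa,$$
and
$$(n\eta_j^\alpha L_j)^{1/2}=(dD)^{1/2}\eta_j^{\alpha-1}\le(dD)^{1/2}\kappa^{\alpha-1}=n\kappa(\log n)^{-1/2}.$$
Since $j_0\le C\log n$, (2.6) follows.

Finally, take $\eta=\delta_0$. Then $L_0\le L$, and (2.9) with $F=U_n$ gives $|Q_0U_n(t)|\le C(n\delta^\alpha(x+L))^{1/2}$ on $\mathcal R_n$. This and (2.6) imply (2.7). $\square$

## 3. The Bahadur–Kiefer representation in growing dimension

We return to the Set-up. Let $\Gamma:=H^{-1}\Sigma(H')^{-1}$. A *contrast* is a nonrandom vector $\gamma$ with $\gamma'\Gamma\gamma=1$. Its length is bounded above and below by constants.

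By (c.1), $H^{-1}\Psi(\theta)-(\theta-\theta_0)$ is $1/2$-Lipschitz on $\{|\theta-\theta_0|\le c\}$. By the contraction principle, the map $t(\theta):=-\Sigma^{-1/2}\Psi(\theta)$ has a Lipschitz local inverse $\theta(t)$ on a ball $\{|t|\le c\}$, and

$$\theta(t)-\theta_0=-H^{-1}\Sigma^{1/2}t+O(|t|^{1+\alpha}).\tag{3.1}$$

On this ball, define
$$\xi(x,t):=\Sigma^{-1/2}\big(g(x,\theta(t))-\Psi(\theta(t))\big),$$
and extend $\xi$ by projection. It satisfies the assumptions of Section 2, with a larger $K$. Given a contrast $\gamma$, we take $a:=\Sigma^{1/2}(H')^{-1}\gamma$. We define $\mathcal R_n$ with $AK$ in place of $A$.

**LEMMA 3.1.** *If $A$ is large enough, then with probability at least $1-2n^{-10}$ the set $\mathcal Z_n$ is nonempty, and every $\theta\in\mathcal Z_n$ satisfies*
$$t(\theta)\in\mathcal R_n,\qquad |\gamma'R_n(\theta)+n^{-1}U_n(t(\theta))|\le C\kappa.$$

PROOF. We apply Lemma 2.1 to $\xi$ and to $g-\Psi$. If $\theta\in\mathcal Z_n$, then $|\Psi(\theta)|\le C\delta$. So, $|\theta-\theta_0|\le C\delta$ by (c.1). For such $\theta$ and $t=t(\theta)$,

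$$\Sigma^{-1/2}P_ng(\cdot,\theta)=n^{-1}S_n(t)-t.\tag{3.2}$$

Hence $t\in\mathcal R_n$. Moreover,
$$H(\theta-\theta_0)=\Psi(\theta)+O(\delta^{1+\alpha})=-(P_n-P)g(\cdot,\theta)+O(\kappa).$$
This gives the inequality.

To see that $\mathcal Z_n$ is nonempty, let $t_0:=0$, $t_{k+1}:=n^{-1}S_n(t_k)$ and $r_k:=|t_{k+1}-t_k|$. By Lemma 2.1, $|t_k|\le C\delta$ and
$$r_{k+1}\le C(\kappa^{1-\alpha/2}r_k^{\alpha/2}+\kappa)\le r_k/2+C\kappa,$$
with constants which do not depend on $A$. By (3.2), $\theta(t_k)\in\mathcal Z_n$ for $k$ large. $\square$

An iterated logarithm law needs some relation between the models at different sample sizes, since otherwise the rows of the array could be independent. Given contrasts $\gamma_n$, we will use the following condition:

(c.5) The number of different pairs (model, contrast) used for $m\le n\le2m$ is $(\log m)^{o(1)}$ as $m\to\infty$.

It holds, for example, if the model and the contrast change only when the sample size doubles.

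**THEOREM 3.2.** *Consider a sequence of models satisfying (c.1)–(c.4), with $d_n\le n^\beta$. Then:*

*(a) If $\mathcal C_n$ is a set of at most $n$ contrasts, then*
$$\max_{\gamma\in\mathcal C_n}\sup_{\theta\in\mathcal Z_n}|\gamma'R_n(\theta)|=O\Big((\log n)^{1/2}\Big[n^{-1/2}\Big(\frac{d_n\log n}{n}\Big)^{\alpha/4}+\Big(\frac{d_n\log n}{n}\Big)^{1/(2-\alpha)}\Big]\Big)\quad a.s.$$

*(b) Suppose that $d_n(\log n)^{2-\alpha/2}=o(n^{\alpha/2})$. Then, for any contrasts $\gamma_n$ and any estimators $\hat\theta_n\in\mathcal Z_n$,*
$$n^{1/2}\gamma_n'R_n(\hat\theta_n)\to0\quad a.s.,\qquad n^{1/2}\gamma_n'(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,1).$$
*If (c.5) also holds, then*
$$\limsup_{n\to\infty}\Big(\frac{n}{2\log\log n}\Big)^{1/2}|\gamma_n'(\hat\theta_n-\theta_0)|=1\quad a.s.$$

PROOF. Part (a) follows from Lemma 3.1, (2.7) with $x=3\log n$, and the Borel–Cantelli lemma. Under the condition in (b), the bound in (a) is $o(n^{-1/2})$.

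It remains to consider the sums of the variables $Y_i:=-\gamma_n'H^{-1}g(X_i,\theta_0)$. By (c.2), $\log Ee^{\lambda Y_i}=\lambda^2/2+O(|\lambda|^3)$, uniformly over the models. This gives the central limit theorem. By the Doob inequality and exponential tilting, it also gives that, for $\omega>0$, the events
$$\Big\{\max_{k\le n}\Big|\sum_{i\le k}Y_i\Big|\ge\omega(2n\log\log n)^{1/2}\Big\},\qquad \Big\{\sum_{i\le n}Y_i\ge\omega(2n\log\log n)^{1/2}\Big\}$$
have probability $(\log n)^{-\omega^2+o(1)}$. The classical argument with geometric blocks now applies. By (c.5), the union over the models in a block only changes the $o(1)$. $\square$

**REMARK 3.3.** Condition (c.3) cannot be replaced by the corresponding bound on the variance, which is what the uniform approach uses. Let $\theta=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, let $X=(Z_0,Z)$ be standard normal, and let
$$g(X,\theta):=(s-Z_0-|y|^{\alpha/2-1}y'Z,\ y-Z).$$
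In each direction, the variance of an increment over a distance $h$ is at most $Ch^\alpha$. But at the root the first coordinate of $R_n$ is $|P_nZ|^{1+\alpha/2}$. This has order $(d/n)^{(2+\alpha)/4}$, which up to logarithms is the order given by Lemma 2.1.

## 4. The L.I.L. for the remainder

For the model and the contrast used at sample size $n$, define
$$v_n(y):=\operatorname{Var}\big(\gamma_n'H^{-1}(g(X,\theta_0+y)-g(X,\theta_0))\big),$$
where $\theta_0+y$ is projected onto $\Theta$ if necessary. By (c.3),

$$|v_n(y_1)-v_n(y_2)|\le C|y_1-y_2|^\alpha,\qquad v_n(0)=0.\tag{4.1}$$

The normalizing sequence $q_n>0$ is defined by the equation

$$E\exp\Big(-\frac{nq_n^2}{2v_n(n^{-1/2}\Gamma^{1/2}G)}\Big)=\frac1{\log n},\tag{4.2}$$

where the exponential is $0$ when $v_n$ vanishes. Let
$$\bar q_n:=\Big(\frac{\log\log n}{n}\Big)^{1/2}\Big(\frac{d_n+\log\log n}{n}\Big)^{\alpha/4}.$$
By (4.1) and (2.3), $q_n\le C\bar q_n$.

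**THEOREM 4.1.** *Consider a sequence of models and contrasts. Suppose that:*

*(i) Conditions (c.1)–(c.5) hold.*

*(ii) $d_n\le n^\beta$, for some $\beta<\beta_\alpha=\alpha^2/(4-2\alpha+\alpha^2)$.*

*(iii) For $n$ large (4.2) has a solution, and $\liminf_{n\to\infty}q_n/\bar q_n>0$.*

*Then, with probability one, for every choice of $\hat\theta_n\in\mathcal Z_n$, the sequence*
$$\{q_n^{-1}\gamma_n'R_n(\hat\theta_n)\}$$
*is relatively compact and its limit set is $[-1,1]$.*

We need three lemmas. In them, $m$ is large, $m\le n\le2m$, and we fix one contrast and one model with $d\le(2m)^\beta$. Put
$$\ell:=\log\log m,\qquad b^2:=m\big((d+\ell)/m\big)^{\alpha/2}.$$
The inequality $\beta<\beta_\alpha$ is equivalent to $(1-\beta)\big(\frac1{2-\alpha}-\frac\alpha4\big)>\frac12$. So, there is a $\tau\in(0,1/2)$ such that

$$\kappa\le n^{-\tau-1/2}\delta_0^{\alpha/2},\qquad L\le n\kappa^2\delta_0^{-\alpha}\le n^{-2\tau}.\tag{4.3}$$

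Define, with the same $G$ for every $n$,
$$\sigma^2:=m^{1-\tau},\qquad T_n:=n^{-1}(S_n(0)+\sigma G),\qquad V_n:=U_n(T_n).$$
For jointly measurable functions $f_i(x,t)$ and a Borel set $\mathcal B$,

$$E\big[e^{\lambda\sum_if_i(X_i,T_n)};T_n\in\mathcal B\big]=n^d\int_{\mathcal B}E\big[\varphi_\sigma(nt-S_n(0))e^{\lambda\sum_if_i(X_i,t)}\big]dt.\tag{4.4}$$

Suppose that $\mathcal B\subset\{|t|\le C\delta\}$, and that the functions $f_i(\cdot,t)$ satisfy (ii) of Lemma 2.2 with the same $w$ for all $t\in\mathcal B$. Then (2.5), (4.3) and (4.4) give, for $x\ge1$,

$$\Pr\Big\{\Big|\sum_{i=1}^nf_i(X_i,T_n)\Big|>C((wx)^{1/2}+x),\ T_n\in\mathcal B\Big\}\le Ce^{-x}.\tag{4.5}$$

By (2.3), for $1\le x\le10\log m$,

$$\Pr\{|T_n|>Cr\}\le2e^{-x},\quad\text{where }r:=((d+x)/m)^{1/2}\le C\delta.\tag{4.6}$$

Both bounds remain true with $2^{-1/2}\sigma$ in place of $\sigma$.

**LEMMA 4.2.** $\Pr\{\sup_{t\in\mathcal R_n}|U_n(t)-V_n|>3b\}\le Cm^{-4}$.

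PROOF. Let $h:=\sigma/n$ and $\eta:=hd^{1/2}$. Then $\eta$ has order $m^{-\tau/2}\delta_0$, so $\kappa\le\eta\le\delta_0$. By (2.6) and (4.3),
$$\sup_{t\in\mathcal R_n}|U_n(t)-Q_\eta U_n(t)|\le b$$
outside an event of probability $Cm^{-4}$.

Let $\tilde t:=n^{-1}S_n(0)$, and let $G_1$ be an independent copy of $G$. The midpoint of $T_n$ and $\tilde t+hG_1$ has the form of $T_n$, with $2^{-1/2}\sigma$ in place of $\sigma$. Their half difference $y:=h(G-G_1)/2$ is independent of the pair formed by the midpoint and the data. Outside an event of probability $m^{-8}$, $|y|\le Cm^{-\tau/2}\delta$.

Condition on $y$, and apply (4.5) and (4.6), with $x=8\log m$, to the functions $a'(\xi(\cdot,t+y)-\xi(\cdot,t-y))$. We obtain
$$\Pr\{|U_n(\tilde t+hG_1)-V_n|>b\}\le Cm^{-8}.$$
So, outside an event of probability $Cm^{-4}$, the conditional probability of this event given the data and $G$ is at most $m^{-4}$.

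On $\Omega_n$, each $t\in\mathcal R_n$ satisfies
$$n|t-\tilde t|\le Cn\kappa+|S_n(t)-S_n(0)|\le C(nL)^{1/2}.$$
Hence $|t-\tilde t|^2/h^2\le Cm^{-\tau}$. The density of the law of $t+hG_1$ with respect to that of $\tilde t+hG_1$ has second moment $\exp(|t-\tilde t|^2/h^2)\le2$. By the Cauchy–Schwarz inequality, the conditional probability that $|U_n(t+hG_1)-V_n|>b$ is at most $2m^{-2}$. Since $|U_n|\le Cn$ on $\Omega_n$, we get $|Q_\eta U_n(t)-V_n|\le b+C/m\le2b$. $\square$

**LEMMA 4.3.** *Let $0<\varepsilon\le1$ be fixed, and let $\mathcal I\subset[m,2m]$ be an interval of length at most $\varepsilon m$. Then, for $m$ large,*
$$\Pr\Big\{\max_{k,n\in\mathcal I}|V_n-V_k|>C\varepsilon^{\alpha/4}b\,\ell^{1/2}\Big\}\le C(\log m)^{-2}.$$

PROOF. Let $m^{-1/2}\le\rho\le1$ and $0\le n-k\le\rho m$. Let $x$ and $r$ be as in (4.6). Since $\beta<1/3$, we have $r^2\le\rho$. Write
$$V_n-V_k=(U_n-U_k)(T_n)+\big(U_k(T_n)-U_k(T_k)\big).$$

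To the first term we apply (4.5), with $f_i=0$ for $i\le k$, $\mathcal B=\{|t|\le Cr\}$ and $w=C\rho mr^\alpha$.

For the second term, let $Y:=S_n(0)-S_k(0)$, so that $T_n=(kT_k+Y)/n$. By (2.3), $|Y|\le Cm\rho^{1/2}r$ outside an event of probability $e^{-x}$. Condition on such a value of $Y$. Apply (4.5), at sample size $k$, to the functions $a'(\xi(\cdot,(kt+Y)/n)-\xi(\cdot,t))$. On $\mathcal B$ the two arguments differ by at most $C\rho^{1/2}r$, so we may take $w=Cm\rho^{\alpha/2}r^\alpha$. This number exceeds $x$.

Taking $x=y\ell$, we conclude that

$$\Pr\{|V_n-V_k|>C\rho^{\alpha/4}y\,b\,\ell^{1/2}\}\le Ce^{-y\ell},\qquad 1\le y\le10\ell^{-1}\log m.\tag{4.7}$$

Now we chain along dyadic subdivisions of $\mathcal I$. At level $j$, where $0\le j\le1+\log_2m$, there are at most $C2^j$ links, of length at most $2^{-j}\varepsilon m$. Apply (4.7) to them, with $\rho_j:=\max(2^{-j}\varepsilon,m^{-1/2})$ and $y_j:=2+j/\ell$. The exceptional probabilities add up to at most $Ce^{-2\ell}\sum_j(2/e)^j$. Also $\sum_j\rho_j^{\alpha/4}y_j\le C\varepsilon^{\alpha/4}+o(1)$. $\square$

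**LEMMA 4.4.** *Suppose that the fixed model and contrast are those used at sample size $n$, and let $q:=nq_n$. Assume (iii) of Theorem 4.1. Then, for $m$ large:*

*(a) For each $\omega>1$ there is a $c_\omega>0$ such that $\Pr\{|V_n|>\omega q\}\le(\log m)^{-1-c_\omega}$.*

*(b) For each $|\omega|<1$, $\Pr\{|V_n-\omega q|\le Cb\}\ge(\log m)^{-1}$.*

PROOF. By (iii), $q\ge cb\,\ell^{1/2}$. Let $N:=n+\sigma^2$ and $T^*:=N^{1/2}G/n$. Choose a ball $\mathcal B$, with center $0$ and radius $C((d+\ell)/m)^{1/2}$, which contains each of $T_n$ and $T^*$ with probability at least $1-2e^{-3\ell}$.

For $t\in\mathcal B$, apply (2.4) with $s=0$, $f_i=a'(\xi(\cdot,t)-\xi(\cdot,0))$, $w=Cb^2$ and $|\lambda|\le\ell/b$. Since $b^2\delta^2\le CL$ and $b\ge m^{1/4}$,
$$\mathcal E\le L+C(\ell L^{1/2}+\ell^2\delta^\alpha+\ell^3/b)\to0.$$
So, by (4.4), the ratio of the densities of $T_n$ and $T^*$ tends to $1$ uniformly on $\mathcal B$. Moreover,

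$$E[e^{\lambda V_n}\mid T_n=t]=(1+o(1))e^{\lambda^2s(t)/2},\qquad s(t):=nv_n(\theta(t)-\theta_0),\tag{4.8}$$

uniformly for $t\in\mathcal B$ and $|\lambda|\le\ell/b$.

Let $\bar s(t):=nv_n(-(n/N)^{1/2}H^{-1}\Sigma^{1/2}t)$. By (3.1) and (4.1), we have $s(t)=\bar s(t)+o(b^2)$ and $\bar s(t)\le Cb^2$ on $\mathcal B$. Put $\chi(t):=q^2/(2\bar s(t))$. Then

$$Ee^{-\chi(T^*)}=(\log n)^{-1},\qquad \chi\ge c\ell\ \text{ on }\mathcal B.\tag{4.9}$$

To prove (a), let $\tilde\chi:=\min(\chi,3\ell)$, and take $\lambda=\pm2\omega\tilde\chi(t)/q$ in (4.8). Then $|\lambda|=O(\ell^{1/2}/b)$, and
$$\Pr\{|V_n|>\omega q\mid T_n=t\}\le\exp(-\omega^2\tilde\chi(t)+o(\ell)).$$
Integrating over $\mathcal B$ and using (4.9),
$$\Pr\{|V_n|>\omega q\}\le e^{-c(\omega^2-1)\ell+o(\ell)}\big((\log n)^{-1}+e^{-3\ell}\big)+2e^{-3\ell}.$$
This gives (a).

To prove (b), let $\mathcal B_1:=\{t\in\mathcal B:\chi(t)\le3\ell\}$. By (4.9),
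$$E[e^{-\chi(T^*)};T^*\in\mathcal B_1]\ge(2\log n)^{-1}.$$
For $t\in\mathcal B_1$, we have $cb^2\le s(t)\le Cb^2$. Tilt the conditional law of $V_n$ by $e^{\lambda V_n}$, where $\lambda:=\omega q/s(t)$. By (4.8), under the tilted law both variables $\exp(\pm(V_n-\omega q)s(t)^{-1/2})$ have mean at most $2$. So, the event $\{|V_n-\omega q|\le3s(t)^{1/2}\}$ has tilted probability at least $3/4$. Undoing the tilt,
$$\Pr\{|V_n-\omega q|\le Cb\mid T_n=t\}\ge\tfrac12\exp\Big(-\frac{\omega^2q^2}{2s(t)}-3|\lambda|s(t)^{1/2}\Big)=e^{-\omega^2\chi(t)+o(\ell)}.$$
Integration over $\mathcal B_1$ gives the lower bound $(2\log n)^{-1}e^{c(1-\omega^2)\ell+o(\ell)}$, which implies (b). $\square$

PROOF OF THEOREM 4.1. By (4.3) and (iii), $\kappa=o(q_n)$. By Lemma 3.1, it suffices to find the limit set of $U_n(t_n)/(nq_n)$ for arbitrary $t_n\in\mathcal R_n$.

Fix $\omega>1$ and $0<\varepsilon<1$. For $m=2^j$, cover $[m,2m]$ by $\lceil1/\varepsilon\rceil$ subintervals of length at most $\varepsilon m$. Fix one of them and one pair (model, contrast). Let $\mathcal N$ be the set of sample sizes in the subinterval at which this pair is used. Apply Lemma 4.4(a) at an element of $\mathcal N$ which minimizes $nq_n$. Together with Lemmas 4.2 and 4.3, this gives, for some $c'>0$,
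$$\Pr\Big\{\max_{n\in\mathcal N}\sup_{t\in\mathcal R_n}\frac{|U_n(t)|}{nq_n}>\omega+C\varepsilon^{\alpha/4}\Big\}\le Cj^{-1-c'}.$$
By (c.5), there are $j^{o(1)}$ such sets $\mathcal N$ for each $j$. By the Borel–Cantelli lemma, letting $\omega\to1$ and $\varepsilon\to0$,
$$\limsup_{n\to\infty}\sup_{t\in\mathcal R_n}\frac{|U_n(t)|}{nq_n}\le1\quad a.s.$$

Now fix $|\omega|<1$ and an integer $p\ge2$. Let $n_j:=p^j$ and $m_j:=n_j-n_{j-1}$. Take independent standard normal vectors $G_j$, of dimensions $d_{n_j}$, independent of the data. Form $V_{n_j}$ with $m=m_j$, $G=G_j$, and the model and contrast used at $n_j$. Let $V_j^*$ be the variable $V_{m_j}$ formed in the same way from $X_{n_{j-1}+1},\dots,X_{n_j}$.

The variables $V_j^*$ are independent. By exchangeability, $(V_{n_j},V_j^*)$ has the law of $(V_{n_j},V_{m_j})$. So, by Lemma 4.3,

$$\Pr\{|V_{n_j}-V_j^*|>Cp^{-\alpha/4}n_jq_{n_j}\}=O(j^{-2}).\tag{4.10}$$

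By (4.10) and Lemma 4.4(b), the probabilities of the independent events
$$\{|V_j^*-\omega n_jq_{n_j}|\le Cp^{-\alpha/4}n_jq_{n_j}\}$$
have a divergent sum. Hence infinitely many of them occur, almost surely. By (4.10) and Lemma 4.2, with probability one,
$$\sup_{t\in\mathcal R_{n_j}}\Big|\frac{U_{n_j}(t)}{n_jq_{n_j}}-\omega\Big|\le Cp^{-\alpha/4}\quad\text{for infinitely many }j.$$
This event depends only on the data. Letting $p\to\infty$, and taking all rational $\omega\in(-1,1)$, we finish the proof. $\square$

When the dimension is larger than $\log\log n$, the normalization has a simple form.

**COROLLARY 4.5.** *Assume (i) and (ii) of Theorem 4.1. Let $\bar v_n:=Ev_n(n^{-1/2}\Gamma^{1/2}G)$. Suppose that $d_n/\log\log n\to\infty$ and $\liminf_n\bar v_n(n/d_n)^{\alpha/2}>0$. Then, with probability one, for every choice of $\hat\theta_n\in\mathcal Z_n$, the sequence*
$$\Big(\frac{n}{2\bar v_n\log\log n}\Big)^{1/2}\gamma_n'R_n(\hat\theta_n)$$
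*is relatively compact and its limit set is $[-1,1]$.*

PROOF. By (4.1) and the Gaussian isoperimetric inequality, $v_n(n^{-1/2}\Gamma^{1/2}G)$ is within $C(r^2/n)^{\alpha/2}$ of its median with probability at least $1-2e^{-r^2/2}$. In particular, its mean and its median differ by $O(n^{-\alpha/2})$. Taking $r^2=6\log\log n$, we see that this variable is $(1+o(1))\bar v_n$ outside an event of probability $2(\log n)^{-3}$. Hence (4.2) has a solution, and $nq_n^2\sim2\bar v_n\log\log n$. $\square$

**REMARK 4.6.** Equation (4.2) also describes the passage from fixed to large dimension. Suppose that $\Gamma=I$, that $v_n(y)\sim k|y|^\alpha$ as $y\to0$ uniformly in $n$, with $k>0$, and that $d_n/\log\log n\to\rho\in[0,\infty)$. The Laplace method for the chi-square density gives
$$q_n^2\sim k\Big(\frac{\log\log n}{n}\Big)^{1+\alpha/2}\max_{r>0}\ r^{\alpha/2}\big(2-r+\rho+\rho\log(r/\rho)\big),$$
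where $\rho\log(r/\rho):=0$ if $\rho=0$. For $\alpha=1$ and $\rho=0$, the square root of the maximum is $2^{5/4}3^{-3/4}$. This is the constant of Kiefer (1967).

## 5. An application and the optimality of the exponents

First we consider instrumental variable quantile regression (Chernozhukov and Hansen, 2005). Here $X=(Y,W,Z)$, with regressors $W\in\mathbb R^d$ and instruments $Z\in\mathbb R^d$, and
$$g(X,\theta):=Z(I_{Y\le W'\theta}-\pi_0),\qquad 0<\pi_0<1.$$
These equations are discontinuous. In general they are neither monotone nor of gradient type.

**PROPOSITION 5.1.** *Suppose that, with constants which do not depend on $n$:*

*(i) $Eg(X,\theta_0)=0$, and $E\exp(c(|u'W|+|u'Z|))\le C$ for each unit vector $u$.*

*(ii) $Y$ has a conditional density $p(\cdot\mid W,Z)$ which is bounded and Lipschitz.*

*(iii) The inverses of $\Sigma$ and of $H=E[p_0ZW']$ have bounded norms, where $p_0:=p(W'\theta_0\mid W,Z)$.*

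*Then (c.1)–(c.4) hold with $\alpha=1$, on a ball $\Theta$ of small fixed radius. In particular, contrasts of estimators in $\mathcal Z_n$ are asymptotically normal if $d_n^2(\log n)^3=o(n)$.*

*Suppose also that (c.5) holds, that $d_n/\log\log n\to\infty$, that $d_n\le n^\beta$ with $\beta<1/3$, and that*
$$\mu_n:=E\big[(\gamma_n'H^{-1}Z)^2\,p_0\,(W'\Gamma W)^{1/2}\big]\ge c\,d_n^{1/2}.$$
*Then, for every choice of $\hat\theta_n\in\mathcal Z_n$,*
$$\limsup_{n\to\infty}\ \pm\frac{n^{3/4}\gamma_n'R_n(\hat\theta_n)}{(\mu_n\log\log n)^{1/2}}=\Big(\frac8\pi\Big)^{1/4}\quad a.s.$$

PROOF. The derivative of $\Psi$ is $E[p(W'\theta\mid W,Z)ZW']$. By (i) and (ii), it is bounded and Lipschitz in operator norm. With (iii), this gives (c.1) on a small ball. We have $\Lambda_u\le|u'Z|$, so (c.2) holds.

Given $(W,Z)$, the indicators at $s$ and $t$ differ with probability at most $C|W'(s-t)|$. This and the Hölder inequality give (c.3). In the same way, the expectation in (c.4) is at most $C\varepsilon E[|Z||W|]\le Cd\varepsilon$.

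Finally,
$$v_n(y)=E\big[(\gamma_n'H^{-1}Z)^2p_0|W'y|\big]+O(|y|^2).$$
So, $\bar v_n=(2/(\pi n))^{1/2}\mu_n+O(d_n/n)$. The claims follow from Theorem 3.2 and Corollary 4.5. $\square$

Next we show that the term $\kappa$ in Theorem 3.2 is needed, even for exact roots.

**PROPOSITION 5.2.** *Let $0<\alpha\le1$, $d_n\to\infty$ and $d_n\le n^\beta$, with $\beta<1$. There are models satisfying (c.1)–(c.4) with a fixed $K$, contrasts $\gamma_n$ with $\bar v_n\ge c(d_n/n)^{\alpha/2}$, and exact roots $\hat\theta_n$, which lie in $\Theta$ with probability tending to one, such that*

$$\gamma_n'R_n(\hat\theta_n)=\big(\tfrac12+o_P(1)\big)\kappa(\log n)^{1-2/\alpha}+O_P\big(n^{-1/2}(d_n/n)^{\alpha/4}\big).\tag{5.1}$$

PROOF. Write $\theta=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\theta_0=0$, and let $\Theta$ be the unit ball. Put $\eta:=\kappa(\log n)^{2/\alpha}$, so that $\eta\le\delta_0$ for $n$ large. Define
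$$f(y):=\epsilon\cos(\phi+W'y/\eta).$$
Here $\epsilon$ is Bernoulli with mean $\eta^\alpha$, $\phi$ is uniform on $[0,2\pi]$, $W$ is standard normal in $\mathbb R^{d-1}$, and the three are independent. Let $f^*$ be an independent function of the same form, with $\delta_0$ in place of $\eta$. Let $(Z_0,Z)$ be an independent standard normal vector in $\mathbb R^d$. The observation $X$ consists of all these variables, and
$$g(X,\theta):=\big(s-Z_0-f(y)-f^*(y),\ \ y-Z-\eta\nabla f(y)\big).$$

Then $\Psi(\theta)=\theta$, and $\Sigma$ is diagonal with $\|\Sigma-I\|\to0$. Conditions (c.1) and (c.2) are clear. Conditions (c.3) and (c.4) hold because the sine and the cosine are $\alpha$-Hölder, and $E\epsilon=\eta^\alpha$ cancels the resulting factor $\eta^{-\alpha}$. The same applies to $f^*$.

Let $\gamma_n$ be the contrast which is a positive multiple of the first coordinate vector. Since
$$\operatorname{Var}(f^*(y)-f^*(0))=\delta_0^\alpha\big(1-\exp(-|y|^2/(2\delta_0^2))\big),$$
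we have $\bar v_n\ge c\delta_0^\alpha$.

Let $F$, $F^*$, $\bar Z_0$ and $\bar Z$ be the sample means of $f$, $f^*$, $Z_0$ and $Z$. Let $\hat y$ be a minimizer of $|y-\bar Z|^2/2-\eta F(y)$, chosen as a measurable function of $(\bar Z,F)$. Put $\hat s:=\bar Z_0+F(\hat y)+F^*(\hat y)$. Then $\hat\theta_n:=(\hat s,\hat y)$ is an exact root. Since $|\hat y-\bar Z|^2\le4\eta$ and $E\sup_y(|F(y)|+|F^*(y)|)\to0$, we have $|\hat\theta_n|\to0$ in probability.

The first coordinate of $R_n(\hat\theta_n)$ is $F(\hat y)-F(0)+F^*(\hat y)-F^*(0)$. By independence, each of $F(0)$, $F(\bar Z)$, $F^*(0)$ and $F^*(\hat y)$ has second moment at most $\delta_0^\alpha/n$. It remains to estimate $F(\hat y)-F(\bar Z)$.

Let $\psi:=\eta\nabla F$, so that $\hat y-\bar Z=\psi(\hat y)$. As the phases are uniform, $\psi(\bar Z)$ has the law of $\psi(0)$. Given the $\epsilon_i$ and $\phi_i$, the vector $\psi(0)$ is centered normal, with covariance $n^{-2}\sum_i\epsilon_i\sin^2\phi_i$ times the identity. Hence $|\psi(\bar Z)|=(1+o_P(1))\nu$, where
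$$\nu^2:=d\eta^\alpha/(2n)=\tfrac12\kappa^2\log n.$$

By Lemma 2.1, with probability tending to one, for all $y_1,y_2$ in the unit ball,
$$|\psi(y_1)-\psi(y_2)|\le C(\kappa^{1-\alpha/2}|y_1-y_2|^{\alpha/2}+\kappa).$$
Since $\kappa=o(\nu)$, this first gives $|\hat y-\bar Z|=O_P(\nu)$. It then gives $\psi=\psi(\bar Z)+o_P(\nu)$ uniformly on the segment from $\bar Z$ to $\hat y$. Therefore,
$$F(\hat y)-F(\bar Z)=\eta^{-1}\int_0^1\psi\big(\bar Z+r\psi(\hat y)\big)'\psi(\hat y)\,dr=(1+o_P(1))\nu^2/\eta.$$
Since $\nu^2/\eta=\frac12\kappa(\log n)^{1-2/\alpha}$, we obtain (5.1). $\square$

Take $d_n=\lfloor n^\beta\rfloor$ in Proposition 5.2. If $\beta>\alpha/2$, then $n^{1/2}\gamma_n'(\hat\theta_n-\theta_0)\to\infty$ in probability. So, the exponent $\alpha/2$ in Theorem 3.2 cannot be increased. For $\alpha=1$, the first term in (5.1) is $(1+o_P(1))d_n/(2n)$.

If $\beta>\beta_\alpha$, use the model of sample size $2^j$ for all $2^j\le n<2^{j+1}$. Then hypotheses (i) and (iii) of Theorem 4.1 hold, the latter by the proof of Corollary 4.5. But $\gamma_n'R_n(\hat\theta_n)/q_n\to\infty$ in probability along $n=2^j$. So, the exponent $\beta_\alpha$ in Theorem 4.1 cannot be increased either.
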